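# Deciding the Existence of Guarantees for Object-Counting Abstractions on States of Bounded Tree-Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

The soundness of an abstraction for generalized planning can be established with a guarantee: first-order formulas that pick out concrete actions that change the features as the abstract actions prescribe. The known synthesis is incomplete, and its failure leaves open whether a better guarantee exists. We show that this question is decidable when the numerical features count objects, rather than tuples, and the states are given by a first-order invariant and a bound on their tree-depth. A guarantee can then be computed whenever one exists, even though soundness itself is undecidable at tree-depth 2. The problem is Ackermann-complete when the depth bound is part of the input. Among restrictions of the states to a subgraph-closed class of graphs, bounded tree-depth is the exact limit of decidability. The procedure also applies to Blocksworld with one distinguished block.

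## 1 Introduction

Infinitely many planning instances can be solved at once by solving a single abstraction, whose actions say which boolean features flip and which counts go up or down [Srivastava et al., 2011; Bonet and Geffner, 2018]. Abstractions can be learned from samples [Bonet et al., 2019a], but they must then be proved sound beyond the sample.

Bonet et al. [2019b] introduce *guarantees* for this purpose. A guarantee gives first-order conditions under which a concrete action instantiates an abstract one, and so reduces soundness to a first-order invariant. Their synthesis accepts a transition only if every counted set changes by inclusion. Later work verifies a given refinement of the abstract actions through sufficient first-order conditions [Cui et al., 2023], or builds abstractions that are correct by construction for domains with baggable types [Dong et al., 2025]. None of these methods can report that a sound abstraction has no guarantee.

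We ask: *given an abstraction and a class of states, is there any valid guarantee that covers the class?* We have not found this question in the literature. It is not the question of soundness, since a suitable action may always exist while no formula can find it. Nor does it ask for an exact description of the suitable actions, since one per state is enough.

For abstractions whose numerical features count objects, we prove that:

1. on states of bounded tree-depth the question is decidable, with a complete synthesis;
2. it is Ackermann-complete if the depth bound is part of the input, whereas soundness is undecidable at tree-depth 2;
3. it is undecidable over every subgraph-closed class of unbounded tree-depth; and
4. it is decidable for the Blocksworld domain of Bonet et al. [2019b].

Sect. 2 gives background, and Sect. 3 translates the question to trees. Sect. 4 identifies the transitions that a guarantee can accept, and Sect. 5 gives the decision procedure. Lower bounds, Blocksworld and a discussion follow.

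## 2 Background

### 2.1 Abstractions and Guarantees

We follow Bonet et al. [2019b]. A domain $\mathcal D$ has constants, predicates and STRIPS schemas $a(\bar z)$. A *state* is a finite structure for these symbols. The language $\mathcal L$ is first-order logic over them and the closures $p^+,p^*$ of the binary predicates.

A boolean feature is a sentence of $\mathcal L$. A numerical feature is the size of a concept $C^s=\{u: s\vDash\Psi_C(u)\}$ with $\Psi_C\in\mathcal L$. **Throughout, numerical features count objects, not tuples.** This is true of the concept features learned by Bonet et al. [2019a].

An abstraction $\bar Q$ has features and abstract actions $\bar a=\langle\mathrm{Pre};\mathrm{Eff}\rangle$. Its initial and goal conditions play no role here. A ground action *instantiates* $\bar a$ in $s$ if both are applicable and the transition has these properties: the literals in Eff hold afterwards, the features with effect $n{\uparrow}$ or $n{\downarrow}$ increase or decrease, and all other features keep their values. $\bar Q$ is *sound* on a class $\mathcal S$ of states if, in every state of $\mathcal S$, each applicable abstract action has an instantiation.

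A *guarantee* consists of formulas $\Psi^a_{\bar a}(\bar z)\in\mathcal L$. It is *valid* if $s\vDash\mathrm{Pre}(\bar a)\land\Psi^a_{\bar a}(\bar o)$ always implies that $a(\bar o)$ instantiates $\bar a$ in $s$. It *covers* $\mathcal S$ if each $\mathrm{Pre}(\bar a)\Rightarrow\exists\bar z\bigvee_a\Psi^a_{\bar a}(\bar z)$ holds throughout $\mathcal S$. A valid guarantee that covers $\mathcal S$ proves soundness on $\mathcal S$.

**Example.** A shop has a sign, $i$ pairs of red shoes and $j$ pairs of blue shoes. While *ready* holds, the sign and the left shoes are on display. Three actions require and delete *ready*. Red displays just the red shoes, Blue just the blue shoes, and Swap just the right shoes. Each action records itself in an atom, so the displayed objects form a concept. Let $n$ count them, and let $\bar a=\langle \mathit{ready};\neg \mathit{ready},n{\downarrow}\rangle$.

The three actions take $n$ from $i+j+1$ to $2i$, $2j$ and $i+j$. Hence Swap always instantiates $\bar a$, although it does not shrink the concept by inclusion. Without Swap the abstraction is still sound, as $\min(2i,2j)\le i+j$. We will see that it then has no guarantee. ∎

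### 2.2 Trees and Tree-Depth

The Gaifman graph $\Gamma(s)$ joins two objects if they occur together in a true atom; closures are ignored. An *encoding* of $s$ is a rooted tree built as follows. From each connected component $Y$ of $\Gamma(s)$, pick an object $y$ as a child of a new root, and obtain the children of $y$ in the same way from the components of $Y-y$.

The *tree-depth* of $s$ is the least height of an encoding [Nešetřil and Ossona de Mendez, 2006]. Tree-depth at most $d$ excludes simple paths with $2^d$ vertices, and a class of unbounded tree-depth has arbitrarily long simple paths. Legal states of Gripper and Logistics have tree-depth at most 2 and 4 respectively.

Below, trees are finite and unordered, have height at most $d\ge1$, and have labels from a finite set $\Sigma$. We identify a node with its subtree. *Tree formulas* are first-order formulas over the labels and the parent relation.

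For $q\ge1$, put $t\equiv_q t'$ if the roots have the same label and, for each $\equiv_q$-class, their numbers of children in it are equal or both at least $q$. There are finitely many classes, each definable. Every class contains a *$q$-reduced* tree, in which no node has more than $q$ equivalent children, and such trees have bounded size.

The *spine* of a tuple consists of the root, the nodes of the tuple, and their ancestors. The following lemma is folklore.

**Lemma 1 (Types).** *Suppose an isomorphism between the spines of two $k$-tuples maps one tuple to the other, and each node to an $\equiv_q$-equivalent node. Then the tuples satisfy the same tree formulas of quantifier rank at most $q-k$.*

*Proof.* If $k<q$, fewer than $q$ children of any node are on the spine. The path to a new node can therefore be matched step by step with unused equivalent children. This gives a winning strategy in the Ehrenfeucht–Fraïssé game. ∎

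In particular, satisfiability of tree formulas can be decided by inspecting reduced trees. This procedure and all constructions below are primitive recursive, except for the iteration in Lemma 9.

## 3 Certifiable Abstractions

**Definition 2 (Certifiability).** *$\bar Q$ is certifiable on $\mathcal S$ if some valid guarantee covers $\mathcal S$. For a sentence $\theta\in\mathcal L$, the class $\mathcal S(\theta,d)$ consists of its models of tree-depth at most $d$.*

The sentence $\theta$ expresses the known invariants of the instances. Abstract actions can be treated one at a time, and each yields a problem about trees.

**Definition 3 (Selection).** *A selection problem has a tree sentence $\alpha$ and finitely many options. An option has a tree formula $\beta(\bar z)$ and finitely many tests. A test has a required sign in $\{-,0,+\}$, and tree formulas that give each node $x$ a weight in $\{-1,0,1\}$ depending on $\bar z$.*

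*A choice in a tree is an option with a tuple $\bar o$ of nodes. It is good if $\beta(\bar o)$ holds and the total weight in each test has the required sign. A selector assigns a tree formula $\psi(\bar z)$ to each option so that, in every model of $\alpha$, some choice satisfies its formula and all such choices are good.*

**Lemma 4 (Reduction).** *From $\mathcal D,\bar Q,\theta,d$ one can compute a selection problem for each abstract action, such that $\bar Q$ is certifiable on $\mathcal S(\theta,d)$ iff all these problems have selectors. Selectors and guarantees can be computed from each other.*

*Proof.* The arguments of a true atom lie on one branch of any encoding. Label each object with its depth, the constants that denote it, and the atoms in which it is the deepest argument, naming arguments by their depths. Label the root with the nullary atoms.

Formulas of $\mathcal L$ now translate into tree formulas, because closures only involve paths of bounded length. The same holds for formulas about the successor state $s'$ under $a(\bar z)$. Indeed, its atoms are definable from $s$ and $\bar z$, and its tree-depth exceeds $d$ by at most the number of parameters and constants.

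Let $\alpha$ say that the tree encodes a model of $\theta\land\mathrm{Pre}(\bar a)$. Being an encoding is definable: the labels must be well formed, and each proper subtree must be connected in $\Gamma(s)$. Take one option per schema, with $\beta$ expressing applicability and the requirements on boolean features. Take one test per numerical feature, with weight $1$ on $C^{s'}\setminus C^s$, weight $-1$ on $C^s\setminus C^{s'}$, weight $0$ elsewhere, and the sign prescribed by $\bar a$. The good choices are exactly the instantiations of $\bar a$. So a valid covering guarantee translates into a selector.

Conversely, given a selector $(\psi_a)$, let $\Psi^a_{\bar a}(\bar z)$ say that *some* encoding of height at most $d$ satisfies $\alpha\land\psi_a(\bar z)$. This is valid and covers the class. We express it in $\mathcal L$ by a composition argument like that of Elberfeld et al. [2012].

First require that $\Gamma(s)$ has no simple path with $2^d$ vertices. Components are then definable, also after deleting a given tuple. With $\bar z$ marked in the labels, $\alpha\land\psi_a$ is a union of $\equiv_q$-classes for some $q$. Let $c$ be the number of all classes. For a tuple $\bar y$ of $i$ ancestors, consider the statement "the component of $x$ in $\Gamma(s)-\bar y$ can be encoded below $\bar y$ by a subtree in class $\gamma$". We define it by downward induction on $i$.

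For $i=d$ it is false. Otherwise, quantify over the top object $y$, whose label is determined by the atomic formulas on $\bar yy$. Each component below $y$ has a set of attainable classes, definable by induction. The classes attainable at $y$ depend only on its label and on how many components have each such set, counted up to $qc$. This is because among $qc$ components some class is picked at least $q$ times, so one more can be added, and among more than $qc$ one can be dropped. The same count applies at the root. ∎

## 4 Cancellation

A *weighted tree* has a weight in $\{-1,0,1\}$ as part of each label. Let $W(v)$ be the total weight of the subtree at $v$. Summing over the children $c$ of $v$, put
$$P(v)=\sum_c\max(W(c),0),\qquad N(v)=\sum_c\max(-W(c),0).$$

**Definition 5 (Cancellation).** *The cancellation of a weighted tree is $\mathrm{can}(t)=\max_v\min(P(v),N(v))$. A choice is $b$-good if it is good and each of its tests has cancellation at most $b$.*

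A change by inclusion has cancellation 0, so the synthesis of Bonet et al. [2019b] only accepts 0-good choices. Bounded cancellation turns out to capture everything that a guarantee can accept.

**Theorem 6 (Cancellation).** *Fix an option.*

*(a) From $b$ one can compute a tree formula that defines its $b$-good choices.*

*(b) From $\psi(\bar z)$ one can compute $b$ such that, if all choices satisfying $\psi$ in models of $\alpha$ are good, then all of them are $b$-good.*

*Proof.* (a) Call two integers *$k$-close* if they are equal, both at least $k$, or both at most $-k$. Let $t\equiv_q t'$ be weighted trees of height at most $e$, where $\mathrm{can}(t)\le b$, $k\ge1$ and $q\ge k+e(b+1)$. We show by induction on $e$ that $\mathrm{can}(t')\le b$ and that $W(t),W(t')$ are $k$-close. The case $e=0$ is immediate.

Put $k'=k+b+1\le q$. By induction, all children of both roots have cancellation at most $b$, and equivalent children have $k'$-close totals. If one root has $P<k'$, it has fewer than $q$ positive children, each with total below $k'$. The other root then has the same $P$. So the two values of $P$ are $k'$-close, and likewise for $N$.

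By symmetry assume $N\le b$ at the root of $t$. Then both roots have the same $N$, which gives $\mathrm{can}(t')\le b$. The totals are equal or both at least $k'-b-1=k$.

Taking $k=1$, the weighted trees with cancellation at most $b$ and a given sign form a computable union of classes. Since weights are definable from $\bar z$, (a) follows.

(b) Fix a test, and add its weights and marks for $\bar z$ to the labels. A single sentence says that each mark occurs once, that $\alpha\land\psi(\bar z)$ holds, and that the weights are those of the test. It is invariant under some $\equiv_q$. Let $b$ bound the size of $q$-reduced trees.

Suppose a model has a node $v$ with $P(v),N(v)>b$. Consider the part formed by $v$ and its positive children. Within this part, repeatedly delete a subtree that has $q$ other equivalent siblings in the part. No deletion changes the class of the whole tree. At most $b$ nodes of the part survive, so some deleted subtree has positive total. Stop just before deleting it, and add many copies of it instead. The result is a model with positive total weight.

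The negative children likewise give a model with negative total weight. One of the two models fails the test, a contradiction. Finally, take the largest $b$ over all tests. ∎

**Example.** Encode each pair of shoes as a subtree with two nodes. Under Swap each pair has total 0. The cancellation is 0, even though arbitrarily many objects enter and leave the concept. Under Red, the red pairs have total $1$, while the blue pairs and the sign have total $-1$. The cancellation is $\min(i,j+1)$. ∎

## 5 Synthesis

By Theorem 6, a selector exists iff there is one $b$ such that every model of $\alpha$ has a $b$-good choice. Each $b$ can be checked, so it remains to bound the search.

We first normalize the problem. Let the options have at most $k$ parameters, so that spines have at most $K=kd+1$ nodes. Let $q$ exceed by $k+1$ the rank of all formulas in the options. Relabel each node with the sequence of $\equiv_q$-classes on the path from the root to it, and add to $\alpha$ that these labels are correct. Old and new labels are definable from each other, so the existence of a selector is unaffected.

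By Lemma 1, the following now holds in models of $\alpha$. The option and the labeled spine of a choice, with $\bar o$ marked, determine whether $\beta(\bar o)$ holds. For each test, they also determine a function $w_u:\Sigma\to\{-1,0,1\}$ for every spine node $u$. A node $x$ has weight $w_u(\text{label of }x)$, where $u$ is the last spine node on the path from the root to $x$.

Fix $r\ge K$ such that $\alpha$ is invariant under $\equiv_r$.

### 5.1 Patterns

A *pattern* $\tau$ is a tree in which some non-root nodes are starred; the others are *plain*. Its number of nodes is $|\tau|$. The tree $\tau[n]$ results from replacing, bottom-up, each starred subtree by $n$ copies. Note that $\tau[n]\equiv_r\tau[r]$ for $n\ge r$.

Weighted patterns take values in $\mathbb Z\cup\{+\infty,-\infty,\bot\}$. Addition is as usual, except that $(+\infty)+(-\infty)=\bot$ and $\bot$ is absorbing. Let $x^\star$ be $+\infty$ for positive integers, $-\infty$ for negative integers, and $x$ otherwise. The *value* of a weighted pattern is the weight of its root plus the contributions of the children. A child of value $x$ contributes $x$ if it is plain and $x^\star$ if it is starred.

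Suppose $\tau[r]\vDash\alpha$ and $n\ge r$. A choice in $\tau[n]$ and one of its tests give a weighted pattern, called the *unfolding*. Start from the weighted spine, with no stars. Below a spine node $u$ that is a copy of $p\in\tau$, attach all starred children of $p$, and those plain children of $p$ whose copy below $u$ is off the spine. Weight the attached subpatterns by $w_u$. The unfolding has at most $K|\tau|$ nodes.

**Definition 7 (Obstruction).** *A choice in $\tau[n]$ is robust if it satisfies $\beta$ and, for each test, the value of the unfolding is not $\bot$ and has the required sign. A pattern $\tau$ is an obstruction if $\tau[r]\vDash\alpha$ and $\tau[r]$ has no robust choice.*

A spine uses fewer than $r$ children of any node. So if $\tau[n]$ has a robust choice, permuting copies gives one in $\tau[r]$.

**Example.** Remove Swap, and take the pattern with the sign, a starred red pair and a starred blue pair. Both Red and Blue have value $-1+1^\star+(-1)^\star=\bot$. This is an obstruction, and Theorem 10 below implies that the sound abstraction is not certifiable. ∎

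Values also describe trees that only resemble a pattern. A weighted tree *fits* a weighted pattern $\pi$ with *margin* $H$ if their roots have equal weight and the children of its root can be split into parts, one for each child $\pi_i$ of the root of $\pi$, so that the following hold recursively:

1. The part of a plain $\pi_i$ is a single child, which fits $\pi_i$.
2. In the part of a starred $\pi_i$, all totals have the same sign, and at least $H$ children fit $\pi_i$.
3. If there are children, some child of maximum cancellation fits the pattern of its part.

**Lemma 8 (Values).** *Let $t$ fit $\pi$ with margin $H>|\pi|$, and let $V$ be the value of $\pi$.*

*(a) If $V\in\mathbb Z$, then $W(t)=V$, $|V|\le|\pi|$ and $\mathrm{can}(t)\le|\pi|$.*

*(b) If $V=\pm\infty$, then $\pm W(t)\ge H-|\pi|$ and $\mathrm{can}(t)\le|\pi|$.*

*(c) If $V=\bot$, then $\mathrm{can}(t)\ge H-|\pi|$.*

*Proof.* Use induction on $\pi$. If some $\pi_i$ has value $\bot$, a child that fits it gives (c). Otherwise, by condition 3, every child has cancellation at most $|\pi|$. Also, all totals in part $i$ have the sign of the value of $\pi_i$.

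Let $W_i$ be the total of part $i$, and $V_i$ the contribution of $\pi_i$. If $V_i\in\mathbb Z$, then $W_i=V_i$ and $|V_i|\le|\pi_i|$; for a starred $\pi_i$, both are 0. If $V_i=\pm\infty$, then $\pm W_i\ge H-|\pi_i|$; for a starred $\pi_i$, this is because the part has at least $H$ nonzero totals of that sign.

If both infinities occur, then $V=\bot$ and $P,N\ge H-|\pi|$ at the root, giving (c). Otherwise one of $P,N$ is at most $\sum_i|\pi_i|$, so $\mathrm{can}(t)\le|\pi|$. Adding the $W_i$ and the weight of the root gives (a) or (b). ∎

### 5.2 Extracting a Pattern

We now extract a small pattern from an arbitrary tree $t$, in such a way that choices in the pattern can be copied back into $t$.

Each function $w:\Sigma\to\{-1,0,1\}$ makes all subtrees weighted. For each node and each $w$, pick $K$ children of largest cancellation under $w$, or all children if there are fewer. Call the picked children *leaders*. Split the children of each node into *groups*. Each leader is a group by itself. Two other children share a group if they are $\equiv_r$-equivalent and their totals have the same sign under every $w$.

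A node has at most $\kappa$ groups, for a computable $\kappa\ge1$ independent of $t$. For $h\geq 1$ define
$$m(h)=(\kappa h+1)^d,\qquad H(h)=Km(h)+K+r,\qquad g(h)=H(h)\,E(1)\cdots E(h),$$
where $E(h)$ is one plus the number of patterns with at most $m(h)$ nodes, up to isomorphism.

Working bottom-up, we give each group a *representative*, and each node $v$ a pattern $\tau_h(v)$ for every *scale* $h\ge1$. The root of $\tau_h(v)$ has the label of $v$. A group with at most $h$ members supplies a plain child $\tau_h(c)$ for each member $c$. A larger group supplies one starred child $\tau_h(c)$, where $c$ is its representative. Thus $|\tau_h(v)|\le m(h)$.

The node $v$ is *$h$-clean* if none of its groups has size in $(h,g(h)]$ and all children used in $\tau_h(v)$ are $h$-clean. Its *$h$-description* is the isomorphism type of $\tau_h(v)$ if it is $h$-clean, and is blank otherwise. There are at most $E(h)$ such descriptions.

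The representative of a group $Y$ is arbitrary if $|Y|\le g(1)$. Otherwise take the largest $h$ with $g(h)<|Y|$. By the pigeonhole principle, some $H(h)$ members have the same descriptions at all scales up to $h$. Pick one of them. The representative does not depend on the scale, yet for every $h$:

> $(\dagger)$ If $|Y|>g(h)$, at least $H(h)$ members of $Y$ share the $h$-description of its representative.

**Lemma 9 (Gap).** *Let $G_0=g$, and let $G_{j+1}(h)$ result from applying $G_j$ to $h$ a total of $m(h)+1$ times. The root of every tree is $h$-clean for some $h\le G_d(1)$.*

*Proof.* Call a node *used* at scale $h$ if it occurs in the recursive construction of the root's pattern. For $j<d$, let $\nu_j(h)$ count the groups of size above $h$ that belong to used nodes of depth $j$. Then $\nu_j(h)\le m(h)$.

If the root is not $h$-clean, some used node has a group with size in $(h,g(h)]$. Take one of least depth $j$. Scales $h$ and $g(h)$ use the same nodes down to depth $j$. Hence $\nu_0,\dots,\nu_{j-1}$ are unchanged and $\nu_j$ drops. The vector $(\nu_0,\dots,\nu_{d-1})$ thus decreases lexicographically along the scales $1,g(1),g(g(1)),\dots$ until the root is clean.

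We claim that between any such scale $h$ and $G_j(h)$, either the root is clean at some scale or the first $d-j$ entries decrease lexicographically. This was just shown for $j=0$. If it held for $j$ but failed for $j+1$, the first $d-j-1$ entries would stay fixed while the next one dropped $m(h)+1$ times, which is impossible. For $j=d$ only the first alternative remains. ∎

### 5.3 The Decision Procedure

**Theorem 10 (Characterization).** *Let $B=K\,m(G_d(1))$. The following are equivalent:*

1. *There is a selector.*
2. *There is no obstruction.*
3. *Every model of $\alpha$ has a $B$-good choice.*

*Proof.* (3⇒1) Apply Theorem 6(a).

(1⇒2) By Theorem 6(b), there is $b$ such that every model has a $b$-good choice. Let $\tau[r]\vDash\alpha$, and take such a choice in $\tau[n]$ for $n>r+b+K|\tau|+K$. For each test, the weighted tree $\tau[n]$ fits the unfolding with margin $n-K$. By Lemma 8, the value is not $\bot$ and has the sign of the total weight. So the choice is robust, and $\tau$ is not an obstruction.

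(2⇒3) Let $t\vDash\alpha$. Take $h\le G_d(1)$ such that its root is $h$-clean, and let $\tau$ be the root's pattern at scale $h$. Every starred group has more than $g(h)\ge r$ members, all $\equiv_r$-equivalent. Induction on height therefore gives $\tau[r]\equiv_r t$. So $\tau[r]\vDash\alpha$, and it has a robust choice.

Copy the spine of this choice into $t$ from the top down. We maintain that a copy of $p\in\tau$ goes to an $h$-clean node $v$ with $\tau_h(v)$ isomorphic to the subpattern at $p$. Under this isomorphism, a plain child goes to the corresponding child of $v$. Copies of a starred child go to distinct members of the corresponding group that share the $h$-description of its representative. These exist by $(\dagger)$. The resulting choice in $t$ has the same labeled spine, so it satisfies $\beta$ and has the same functions $w_u$.

Fix a test, with unfolding $\pi$. We claim that the weighted tree $t$ fits $\pi$ with margin $H(h)-K$.

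First, every $h$-clean node $c$ fits $\tau_h(c)$ with margin $H(h)$ when both are weighted by any one function $w$. This follows by induction, taking as parts the starred groups and the single members of the other groups. Condition 2 holds by $(\dagger)$ and the definition of groups. Condition 3 holds because leaders are plain children.

Now go up the spine. At a spine node $u$, make each child on the spine a part by itself; it fits by induction. This takes fewer than $K$ members from any group. The other children are weighted by $w_u$, so conditions 1 and 2 hold. Fewer than $K$ children are on the spine, so if there are children off it, their maximum cancellation is attained by a leader. This gives condition 3 and proves the claim.

Finally, $H(h)-K>Km(h)\ge|\pi|$. By Lemma 8, the total weight has the required sign and the cancellation is at most $Km(h)\le B$. ∎

Let $F_0(x)=x+1$ and $F_{i+1}(x)=F_i^{\,x+1}(x)$, and let $F_\omega(x)=F_{x+1}(x)$. The class Ackermann consists of the problems decidable in time $F_\omega(p(n))$ for a primitive recursive $p$. Hardness refers to primitive recursive reductions [Schmitz, 2016].

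**Theorem 11 (Main).** *Given $\mathcal D,\theta,d$ and an abstraction $\bar Q$ whose numerical features count objects, one can decide whether $\bar Q$ is certifiable on $\mathcal S(\theta,d)$, and compute a valid covering guarantee if it is. The problem is in Ackermann, and it is primitive recursive for each fixed $d$.*

*Proof.* For each abstract action, apply Lemma 4 and compute $B$. By Theorem 6(a), condition 3 of Theorem 10 amounts to the unsatisfiability of a tree sentence, which is decidable. If it holds, the formulas for the $B$-good choices form a selector, and Lemma 4 turns them into a guarantee.

The running time is primitive recursive in $B$ and the input size $n$. The functions $g$ and $m$ are primitive recursive in the input and $h$. So there is an absolute constant $c$ with $g(h),m(h)\le F_c(h)$ for $h\ge n$. If $G_j\le F_i$ on this range and $i\ge c$, then
$$G_{j+1}(h)\le F_{i+1}(m(h))\le F_{i+2}(h).$$
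Hence $G_d(1)\le F_{c+2d}(n)$, which gives both bounds. ∎

## 6 Lower Bounds

All three lower bounds use abstractions whose actions point out errors in a proposed computation or solution. The idea of checking computations by comparing cardinalities is classical; see, e.g., Klaedtke and Rueß [2003].

Let $\theta_0\in\mathcal L$ be a sentence. An *error* consists of a formula $\beta(\bar z)$ and finitely many comparisons $|X|<|Y|$ or $|X|=|Y|$, where $X,Y$ are sets of objects definable from $\bar z$. Each comparison must come with a set $U$, definable without parameters, such that $Y\subseteq U$ and $X\cap U=\emptyset$ whenever $\theta_0\land\beta$ holds. The error *occurs* at $\bar o$ if $\beta(\bar o)$ and its comparisons hold. The occurrence is *$b$-small* if each comparison has a side of size at most $b$.

**Lemma 12 (Errors).** *From $\theta_0$ and finitely many errors one can compute $\mathcal D,\bar Q,\theta$ as follows. The class $\mathcal S$ of models of $\theta$ is closed under actions. Its Gaifman graphs are those of the models of $\theta_0$, with an isolated vertex added. Moreover:*

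*(a) $\bar Q$ is sound on $\mathcal S$ iff an error occurs in every model of $\theta_0$.*

*(b) If, for some $b$, every model of $\theta_0$ has a $b$-small occurrence, then $\bar Q$ is certifiable on $\mathcal S$.*

*Proof.* Add an isolated object $\mathsf c$, named by a constant, and relativize the given formulas to the other objects. For each error $e$, a schema $a_e(\bar z)$ requires and deletes *ready*, and adds $\mathit{done}_e$ and unary atoms $\mathit{mark}_i(z_i)$. Let $\theta$ state $\theta_0$, that $\mathsf c$ is isolated, and that no *done* or *mark* atom holds while *ready* does.

The boolean features are *ready* and *hit*. The latter says that, for some $e$, $\mathit{done}_e$ holds and the marked tuple avoids $\mathsf c$ and satisfies the formula $\beta$ of $e$. Each comparison of each error $e$ has a numerical feature, whose concept is:

- $U\cup\{\mathsf c\}$ while *ready* holds;
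- $(U\setminus Y)\cup X\cup\{\mathsf c\}$, evaluated at the marked tuple, after $a_e$;
- after any other schema, $U$ for a strict comparison and $U\cup\{\mathsf c\}$ for an equality.

The only abstract action requires *ready*, makes it false, makes *hit* true, and decreases the features of the strict comparisons. In a ready state of $\mathcal S$, it is instantiated by $a_e(\bar o)$ iff $e$ occurs at $\bar o$. This gives (a). For (b), conjoin $\theta$ with "$e$ has a $b$-small occurrence at $\bar z$", which is expressible in $\mathcal L$. ∎

**Theorem 13 (Soundness).** *Given $\mathcal D,\bar Q,\theta$, it is undecidable whether $\bar Q$ is sound on $\mathcal S(\theta,2)$.*

*Proof.* Consider systems of equations $x=1$, $x=y$, $x+y=z$ and $xy=z$, with distinct variables in each equation. Their solvability over $\mathbb N$ is undecidable [Matiyasevich, 1970].

Represent each variable by the number of isolated objects of its own color. Each product equation gets a family of stars, with its own colors for centers and leaves. Let $\theta_0$ describe this shape and enforce the equations $x=1$. For $xy=z$, require that there are $x$ centers, that each center has $y$ leaves, and that there are $z$ leaves in all.

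These requirements and the linear equations equate the sizes of differently colored sets. The failure of each is expressed by two strict errors. A model without errors exists iff the system is solvable. Apply Lemma 12(a). ∎

**Theorem 14 (Hardness).** *With $d$ part of the input, certifiability on $\mathcal S(\theta,d)$ is Ackermann-complete. The size of a smallest valid covering guarantee has no primitive recursive bound.*

*Proof.* LOOP programs [Meyer and Ritchie, 1967] are built from $x:=0$, $x:=x+1$ and $x:=y$ by sequencing and by loops that run as many times as the value of a register on entry. It is Ackermann-hard to decide whether such a program, started with all registers zero, ends with $x_1\neq0$. Indeed, for each $n$ one can write a program that computes $F_{n+1}(n)$ and then simulates that many steps of a given machine.

Let $\theta_0$ describe trees of the following shape. Each *execution node* is colored with an occurrence of a subprogram, and the root with the whole program. A sequence node has two execution children, one for each half. A loop node has any number of them, its *iterations*, colored with the body. Each execution node $u$ also has colored leaves that give register vectors $\mathrm{in}(u)$ and $\mathrm{out}(u)$ in unary. An iteration $v$ has further leaves for numbers $\mathrm{from}(v)$ and $\mathrm{to}(v)$. At the root, all inputs and the output for $x_1$ are zero. The height of these trees is bounded in terms of the program.

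The errors are the violations of these conditions:

1. At an assignment, $\mathrm{out}(u)$ results from $\mathrm{in}(u)$ as prescribed. At a sequence, $\mathrm{in}(u)=\mathrm{in}(u_1)$, $\mathrm{out}(u_1)=\mathrm{in}(u_2)$ and $\mathrm{out}(u_2)=\mathrm{out}(u)$.
2. A loop node $u$ whose loop register has input value $M$ has $M$ iterations. They satisfy $\mathrm{from}(v)<M$ and $\mathrm{to}(v)=\mathrm{from}(v)+1$, and $\mathrm{to}(v')\ne\mathrm{from}(v)+1$ for $v'\ne v$.
3. At such a node:
   - $\mathrm{from}(v)=0$ implies $\mathrm{in}(v)=\mathrm{in}(u)$;
   - $\mathrm{to}(v)=\mathrm{from}(v')$ implies $\mathrm{out}(v)=\mathrm{in}(v')$;
   - $\mathrm{to}(v)=M$ implies $\mathrm{out}(v)=\mathrm{out}(u)$;
   - $M=0$ implies $\mathrm{out}(u)=\mathrm{in}(u)$.

Each violation is a finite disjunction of errors, where "$+1$" adds the execution node to its set of leaves. The two sides of every comparison differ in their colors or in the colors of their parents, which provides $U$.

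If the program ends with $x_1=0$, its run gives a model without errors. Then $\bar Q$ is unsound, and so not certifiable.

Otherwise, let $b$ exceed all register values in the run, and suppose a model has no $b$-small occurrence. We show by induction on subprograms that, if the run enters the subprogram of $u$ with vector $\mathrm{in}(u)$, then it leaves it with $\mathrm{out}(u)$. For assignments and sequences, each equation in condition 1 has a side already known to be at most $b$, so it holds. For a loop we have $M<b$. The parts of condition 2 then hold in turn, so the iterations are numbered $0,\dots,M-1$. Condition 3 and the induction hypothesis pass the correct vectors through them in order.

At the root this contradicts $\theta_0$. So $\bar Q$ is certifiable by Lemma 12(b). Together with Theorem 11, this proves completeness.

Finally, Theorem 6 gives a primitive recursive test of whether given formulas form a selector: compute $b$, and check that in every model they accept some choice and only $b$-good ones. A primitive recursive size bound would thus make certifiability primitive recursive. ∎

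**Theorem 15 (Dichotomy).** *Fix a class $\mathcal C$ of graphs closed under subgraphs. Given $\mathcal D,\theta$ and an abstraction whose numerical features count objects, certifiability on $\{s: s\vDash\theta,\ \Gamma(s)\in\mathcal C\}$ is decidable iff $\mathcal C$ has bounded tree-depth.*

*Proof.* The graphs that exclude a fixed path are well-quasi-ordered by the subgraph relation [Ding, 1992]. So if $\mathcal C$ has bounded tree-depth, it is defined by finitely many forbidden subgraphs. Add this condition to $\theta$ and use Theorem 11.

Otherwise $\mathcal C$ contains every path with an isolated vertex added. Consider deterministic two-counter machines started with zero counters, with final states *accept* and *reject*. An instruction either increments a counter, or tests it for zero and decrements it in the nonzero branch. These machines simulate Turing machines [Minsky, 1967], so no algorithm separates those that accept from those that reject.

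Let $\theta_0$ describe a single *next*-path, colored with consecutive transitions that lead from the initial state to *accept*. For each counter, use $\mathit{next}^+$ to define the sets $X(z)$ and $Y(z)$ of its decrements and increments before position $z$. Let $U$ be the set of all its increments. The errors are a zero branch at $z$ with $|X(z)|<|Y(z)|$, and a decrement at $z$ with $|X(z)|=|Y(z)|$.

If the machine accepts, its run is a model without errors, and $\bar Q$ is not certifiable. If it rejects after $b$ steps, every model first departs from the run within $b$ positions, by taking a wrong branch. This is a $b$-small occurrence, so $\bar Q$ is certifiable. ∎

## 7 Another Example: Blocksworld

The Blocksworld domain of Bonet et al. [2019b] has predicates *on*, *clear* and *ontable*, a constant $\mathsf A$, and schemas $\mathrm{Newtower}(x,y)$ and $\mathrm{Move}(x,y,z)$. As usual we take $x\ne z$. A state is *legal* if it describes disjoint towers, which is expressible in $\mathcal L$.

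Towers have unbounded tree-depth. However, actions only involve *exposed* blocks, namely the top two of each tower.

**Theorem 16 (Blocksworld).** *For this domain, given $\theta$ and an abstraction whose numerical features count objects, certifiability on the legal models of $\theta$ is decidable. A valid covering guarantee can be computed when one exists.*

*Proof.* On legal states, all formulas can be rewritten using only $\mathit{on}^*$ and $\mathsf A$. The relation $\mathit{on}^*$ after an action is definable before it, since only pairs that involve the moved block change. So the conditions $\beta(\bar z)$ and the weights of Lemma 4 are given by such formulas, of rank at most some $\rho$.

Represent $s$ by a tree $t(s)$ of height 2. The top blocks are the children of the root, and every other block is a child of the top of its tower. Label each block with its distances to the top and the bottom. In the tower of $\mathsf A$, also record its distance to $\mathsf A$ and on which side it lies. Cap all distances at $2^\rho+2$.

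Only labels with all distances capped can repeat within a tower, and they can repeat any number of times. So the trees $t(s)$ form a definable class. Since $t(s)$ is definable in $s$, apart from its root, tree formulas translate into $\mathcal L$.

For the other direction we use two standard facts [Libkin, 2004]. The rank-$q$ type of a finite linear order with marked points is determined by the order of those points and the sizes of the gaps up to $2^q$. The rank-$q$ type of a disjoint union is determined by the numbers, up to $q$, of components of each type.

If only $\mathsf A$ and exposed blocks are marked, each gap is a definable set in $t(s)$. Hence every formula $\Psi(\bar z)\in\mathcal L$, of any rank, translates into a tree formula for exposed $\bar z$. If one more block $x$ is marked, its label gives its relative position and the sizes of its two adjacent gaps up to $2^\rho$. Hence the weight formulas translate too. Both translations are effective, by evaluating formulas on states with capped sizes.

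We obtain one selection problem per abstract action, as in Lemma 4. A valid covering guarantee translates into selectors. Selectors translate into such a guarantee after conjoining $\theta$ and legality. Theorems 6 and 10 finish the proof. ∎

**Example.** Let $n$ count the blocks below $\mathsf A$, and let a second numerical feature count the blocks on the table. Let $f$ say that $\mathsf A$ is clear, that $n\ge2$, and that some tower has one block. Take $\bar a=\langle f;\neg f,n{\downarrow}\rangle$.

The number of towers must not change, so every instantiation moves $\mathsf A$ onto another tower. No instantiation changes the concept of $n$ by inclusion, and the earlier synthesis accepts none, whatever base it uses. The abstraction is nevertheless certifiable: move $\mathsf A$ onto a one-block tower. This choice is 1-good. ∎

## 8 Discussion and Future Work

On states of bounded tree-depth, an object-counting abstraction has a guarantee exactly when its actions can always be instantiated with uniformly bounded cancellation. When it has none, a finite starred pattern explains why.

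The closest results we know concern separability. It is decidable whether two semilinear sets can be separated by a recognizable set [Choffrut and Grigorieff, 2006], and whether the languages of two Parikh automata can be separated by a regular language [Clemente et al., 2017]. There both sets are given. A selector must instead choose among unboundedly many tuples, and the set of states with a good choice has an undecidable universality problem (Theorem 13). Starred patterns resemble the ♯-expressions that witness unboundedness in distance automata [Hashiguchi, 1990].

The restriction to counting objects cannot be dropped. For an integer polynomial $p$, write $p^2=p_1-p_2$ with nonnegative coefficients. Over unary predicates and constants, there are concepts with $p_1$ and $p_2$ tuples. A feature that switches from the first to the second decreases iff $p\ne0$. With tuples, certifiability is therefore undecidable at tree-depth 1.

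We have taken the invariant $\theta$ as given, and proving it for the reachable states remains a separate task. The bound $B$ is far too large to use directly, but the guarantees for $b=0,1,2,\dots$ are all valid and can be tried in turn. It remains open how much cancellation learned abstractions need, and what the exact complexity is at small fixed depths.
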